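# Stationary Policies for Multichain Average Cost Markov Decision Processes and Inventory Control without Bounded Relative Values

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision process, average cost per unit time, multichain model, optimality inequality, stationary policy, inventory control

**MSC Subject Classifications:** Primary: 90C40; Secondary: 90B05

## Abstract

The vanishing discount approach requires bounded relative values, which forces the optimal average cost to be constant. We replace this requirement with a one-step condition that involves no recurrence: a process started near another one can imitate it with probability one. The setting is a Markov decision process with a compact set of state-action pairs, bounded lower semi-continuous costs, and weakly continuous transitions. We prove that the normalized discounted and finite horizon values converge to the optimal average cost, and that non-randomized stationary policies approach this cost from every state.

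The condition holds when the dynamics are nonexpansive for each value of the noise and the costs are equicontinuous in the state. In that case one stationary policy is ε-optimal for all initial states. The condition also holds for affine dynamics with convex constraints on a polytope, with continuous, convex, and suitable setup costs. An example shows that nonexpansiveness in the mean is not enough, even for randomized stationary policies.

For inf-compact costs, a finite optimal average cost, and finite convex or K-convex value functions, we also show that the relative values are bounded whenever a compact subset of the interior of the state space can be reached at finite expected cost. We apply the results to multi-item inventory problems.

## 1 Introduction

Existence of stationary policies for average cost Markov decision processes (MDPs) on general state spaces is usually proved by letting the discount factor tend to 1. Schäl [20] showed that this produces a solution of the average cost optimality inequality when the relative value functions are bounded; this is his Condition (B). Feinberg and Lewis [9] extended the theorem to non-compact action sets in order to apply it to inventory control. Feinberg, Kasyanov, and Zadoianchuk [8] weakened the assumptions further.

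A version of Condition (B) remains in all of these theorems, and it has two drawbacks. It implies that the optimal average cost does not depend on the initial state, which can fail as soon as orders come in batches. It is also a condition on unknown functions, so it must be verified separately for each model; see [9, Proposition 6.3] and [15]. The minimum pair approach [14, 23] avoids it, but without recurrence assumptions that approach gives optimality only for some initial states.

No such condition is needed when the state space is finite. Stationary optimal policies exist for finite action sets (Blackwell [3]). For compact action sets, optimal policies may not exist (Bather [1]), but stationary ε-optimal policies do (Chitashvili [5], Feinberg [7]). The latter statement fails for countable state spaces (Ross [19]). For compact state spaces and transitions that are nonexpansive in the mean, Renault [16], Renault and Venel [17], and Venel and Ziliotto [22] proved that the values converge and constructed ε-optimal policies. Their policies depend on the history.

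The purpose of this paper is to extend the theorem of Chitashvili and Feinberg to compact state spaces, with no ergodicity, communication, or density assumptions. We start from [9, Section 5], where weak continuity is verified by driving two inventory systems with the same demand. This coupling gives more than continuity: if the two systems also place the same orders, they stay close forever with probability one. We show that this property suffices for the near optimality of stationary policies, and that closeness in the mean does not.

Section 2 defines the model, and Section 3 recalls known results. Section 4 proves the main result, Theorem 4.6. Section 5 verifies its assumption for two classes of dynamics and states the counterexample. Section 6 treats convex models, for which we verify Condition (B) itself and allow unbounded costs. Section 7 gives applications to inventory control, and Section 8 concludes.

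## 2 Model Definition

The state space $\mathbb X$ and the action space $\mathbb A$ are Borel subsets of Polish spaces. The set of actions available at $x$ is $A(x)\ne\emptyset$, and $Gr(\mathbb A)=\{(x,a):a\in A(x)\}$. The one-step cost is $c:Gr(\mathbb A)\to[0,\infty)$, and the transition kernel is $q$. We write

$$qf(x,a)=\int f(y)\,q(dy|x,a),\qquad \mu(f)=\int f\,d\mu .$$

Functions on $\mathbb X$ are also regarded as functions on $Gr(\mathbb A)$.

A policy $\pi$ may be randomized and may depend on the history. A *stationary* policy is a Borel mapping $\phi$ with $\phi(x)\in A(x)$; it is non-randomized unless we say otherwise. For $N\ge1$ and $\alpha\in[0,1)$ define

$$v_N^\pi(x)=\mathbb E_x^\pi\sum_{n=0}^{N-1}c(x_n,a_n),\qquad v_\alpha^\pi(x)=\mathbb E_x^\pi\sum_{n=0}^\infty\alpha^nc(x_n,a_n),\qquad w^\pi(x)=\limsup_{N\to\infty}\frac{v_N^\pi(x)}N .$$

The infima over all policies are $v_N(x)$, $v_\alpha(x)$, and $w(x)$. A policy is *ε-optimal* if $w^\pi(x)\le w(x)+\varepsilon$ for all $x$. Let $m_\alpha=\inf_xv_\alpha(x)$ and $u_\alpha=v_\alpha-m_\alpha$.

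A probability measure $\mu$ on $Gr(\mathbb A)$ is *invariant* if $\mu(qf)=\mu(f)$ for all bounded continuous $f$ on $\mathbb X$. The same equality then holds for all bounded Borel $f$.

**Assumptions (Wu):** The sets $\{(x,a):c(x,a)\le\lambda\}$ are compact, and $q$ is weakly continuous on $Gr(\mathbb A)$.

**Assumption (G):** $w(x)<\infty$ for some $x$.

**Assumptions (B):** Assumption (G) holds, and $\sup_{\alpha<1}u_\alpha(x)<\infty$ for all $x$.

**Assumptions (C):** $Gr(\mathbb A)$ is compact, $c$ is lower semi-continuous with $0\le c\le C<\infty$, and $q$ is weakly continuous.

Assumptions (C) are Assumptions (Wu) with bounded costs. They imply that $\mathbb X$ is compact.

## 3 Known Results

**Theorem 3.1** ([8]; see also [9, 20]) *Under (Wu) and (B) there exist a constant $w^*$, a Borel function $u:\mathbb X\to[0,\infty)$, and a stationary policy $\phi$ such that*

$$w^*+u(x)\ge c(x,\phi(x))+qu(x,\phi(x)),\qquad x\in\mathbb X. \tag{3.1}$$

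*Moreover, $w^\phi(x)=w(x)=w^*=\lim_{\alpha\to1}(1-\alpha)v_\alpha(x)=\lim_{\alpha\to1}(1-\alpha)m_\alpha$ for all $x$.*

We also use the following facts, which need only (Wu) and (G); see [9, Proposition 4.1 and Lemma 6.1] and [8]. The equation $v_\alpha=\min_a\{c+\alpha qv_\alpha\}$ holds, discount optimal stationary policies exist, and $v_\alpha$ attains its minimum. For some $\alpha_0<1$, the minimizers of all $v_\alpha$ with $\alpha\ge\alpha_0$ lie in one compact set $\mathcal K$.

The next two theorems are the closest earlier results without (B). They are not used in our proofs.

**Theorem 3.2** ([5, 7]) *If (C) holds and $\mathbb X$ is finite, then a stationary ε-optimal policy exists for every $\varepsilon>0$.*

Call an MDP *nonexpansive in the mean* if $\mathbb X$ and $A(x)\equiv\mathbb A$ are compact metric spaces, $c$ is continuous, $q$ is weakly continuous, and each mapping $x\mapsto q(\cdot|x,a)$ is 1-Lipschitz for the Kantorovich distance.

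**Theorem 3.3** ([16, 17, 22]) *If an MDP is nonexpansive in the mean, then $v_N/N\to w$. For each $x$ and $\varepsilon>0$ there is a non-randomized, history-dependent policy $\pi$ with $w^\pi(x)\le w(x)+\varepsilon$.*

Finally, we record two standard facts. For part (i), see [2, Propositions 7.31–7.33] and [14, Lemma 4.2.4].

**Lemma 3.4** *Let (C) hold.*

*(i) Let $\ell=c$ or $\ell=0$, and let $f:\mathbb X\to[0,\infty]$ be lower semi-continuous. Then $\min_{a\in A(x)}\{\ell+qf\}(x,a)$ is lower semi-continuous in $x$, and the minimum is attained by a stationary policy. This operation commutes with non-decreasing limits of such functions $f$.*

*(ii) For arbitrary policies $\pi_j$, let $\mu_j$ be the average of the laws of $(x_n,a_n)$ over $n<N_j$, where $N_j\to\infty$, or their average with weights $(1-\alpha_j)\alpha_j^n$, where $\alpha_j\to1$. Then a subsequence converges weakly to an invariant measure $\mu$, and along it $\mu(c)\le\liminf\mu_j(c)$.*

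Part (ii) holds because $Gr(\mathbb A)$ is compact, $c$ is lower semi-continuous, and $\mu_j(qf-f)\to0$ for bounded $f$.

## 4 Main Structural Results

Assumptions (C) hold throughout this section. The following definition is a version with costs of the probabilistic simulations of Segala and Lynch [21].

**Definition 4.1** *A Borel set $R\subseteq\mathbb X\times\mathbb X$ is a **δ-simulation** if for all $(z,x)\in R$ and $a\in A(z)$ there is $b\in A(x)$ such that*

1. *$c(x,b)\le c(z,a)+\delta$, and*
2. *some probability measure concentrated on $R$ has marginals $q(\cdot|z,a)$ and $q(\cdot|x,b)$.*

**Assumption (N):** For each $\delta>0$ there is a δ-simulation $R_\delta$ such that, for every $z\in\mathbb X$, the set $\{x:(z,x)\in R_\delta\}$ is a neighborhood of $z$.

Assumption (N) does not require any state to be reachable from any other. When $\mathbb X$ is finite, it holds with $R_\delta$ equal to the diagonal.

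Instead of solving (3.1) with one constant, we solve it with every constant $t\ge0$ and allow infinite values. Define

$$H_t^0=0,\qquad H_t^{n+1}(x)=\Big(\min_{a\in A(x)}\{c(x,a)+qH_t^n(x,a)\}-t\Big)^+ . \tag{4.1}$$

These functions are lower semi-continuous, non-decreasing in $n$, and non-increasing in $t$. Let $H_t=\lim_nH_t^n$. By Lemma 3.4(i), there is a stationary policy $\varphi_t$ with

$$t+H_t(x)\ge c(x,\varphi_t(x))+qH_t(x,\varphi_t(x)),\qquad x\in\mathbb X. \tag{4.2}$$

Thus $\varphi_t$ almost surely never leaves the set $\{H_t<\infty\}$, and

$$v_N^{\varphi_t}(x)\le Nt+H_t(x). \tag{4.3}$$

Since $H_t=0$ for $t\ge C$, the Borel function

$$T(x)=\inf\{t\ge0:H_t(x)<\infty\}$$

takes values in $[0,C]$. The next lemma shows that $T$ is at least as good as any invariant measure. Its key step is Garsia's proof [13] of Hopf's maximal inequality.

**Lemma 4.2** *Every invariant measure $\mu$ satisfies $\mu(T)\le\mu(c)$.*

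**Proof.** Write $\mu(dx,da)=\nu(dx)\sigma(da|x)$. Let $P$ and $c_\sigma$ be the transition kernel and the one-step cost of $\sigma$. Then $\nu P=\nu$. Let $\mathcal I$ be the σ-field of Borel sets $J$ with $P1_J=1_J$ $\nu$-a.e., and let $\bar c=\mathbb E_\nu[c_\sigma|\mathcal I]$.

Fix $t\ge0$ and put $G^0=0$ and $G^{n+1}=(c_\sigma-t+PG^n)^+$. These functions are bounded, non-decreasing in $n$, and satisfy $G^n\ge H_t^n$. Their limit $G$ satisfies $PG\le G+t$, so the set $\{G<\infty\}$ is absorbing. Since $\nu P=\nu$, this set belongs to $\mathcal I$. Hence so does

$$J=\{G=\infty\}\cap\{\bar c<t\}.$$

Let $E_n=\{G^{n+1}>0\}$. On $E_n$ we have $c_\sigma-t=G^{n+1}-PG^n$. The restriction of $\nu$ to $J$ is $P$-invariant, so

$$\int_{J\cap E_n}(c_\sigma-t)\,d\nu\ \ge\ \int_J(G^{n+1}-PG^n)\,d\nu\ =\ \int_J(G^{n+1}-G^n)\,d\nu\ \ge\ 0 .$$

The sets $J\cap E_n$ increase to $J$. Therefore $\int_J(\bar c-t)\,d\nu\ge0$, which forces $\nu(J)=0$.

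Thus $H_t<\infty$ $\nu$-a.e. on $\{\bar c<t\}$. Taking all rational $t$ gives $T\le\bar c$ $\nu$-a.e. Integration completes the proof. ■

It may be better to move to another part of the state space before using one of the policies $\varphi_t$. We describe this by a stopping problem with a small charge for each step. For $k=1,2,\dots$ let

$$g_k(x)=\min_{t\ge0}\{t+H_t(x)/k\}.$$

The function $H_t^n(x)$ is lower semi-continuous in $x$ and $n$-Lipschitz in $t$. Hence $H_t(x)$ is jointly lower semi-continuous. The minimum can be restricted to $t\in[0,C]$, so it is attained and $g_k$ is lower semi-continuous. Also $g_k\le C$ and $g_k\downarrow T$.

Put $V_k^0=0$ and $V_k^{n+1}=\min\{g_k,\ k^{-1}+\min_aqV_k^n\}$. By Lemma 3.4(i), these functions increase to a lower semi-continuous function $V_k$ with

$$V_k(x)=\min\Big\{g_k(x),\ \frac1k+\min_{a\in A(x)}qV_k(x,a)\Big\}. \tag{4.4}$$

Let $\psi_k$ be a stationary policy attaining the inner minimum. Induction on $n$ shows that $V_k$ is non-increasing in $k$. By (4.4), the limit $V=\lim_kV_k$ satisfies

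$$0\le V\le T\ \text{ on }\mathbb X,\qquad V\le qV\ \text{ on }Gr(\mathbb A). \tag{4.5}$$

A stationary policy cannot remember whether it has already stopped. The next proposition shows that this causes no loss. It does not use Assumption (N).

**Proposition 4.3** *For each $k$ there is a stationary policy $\phi_k$ with $w^{\phi_k}(x)\le V_k(x)+1/k$ for all $x\in\mathbb X$.*

**Proof.** Let $\tau(x)$ be the least $t\in\{0,1/k,2/k,\dots\}$ with $H_t(x)<\infty$. The function $\tau$ is Borel, takes finitely many values, and satisfies $T\le\tau\le T+1/k$. Define

$$\Phi=\min\{\tau,\ V_k+1/k\},\qquad S=\{x:\tau(x)\le V_k(x)+1/k\},$$

$$\phi_k(x)=\begin{cases}\varphi_{\tau(x)}(x),&x\in S,\\ \psi_k(x),&x\notin S.\end{cases}$$

If $x\in S$, then (4.2) shows that $\tau$ almost surely does not increase at the next step. Hence $q\Phi(x,\phi_k(x))\le\tau(x)=\Phi(x)$.

If $x\notin S$, then $V_k(x)<\tau(x)-1/k\le T(x)\le g_k(x)$. So (4.4) gives $qV_k(x,\psi_k(x))=V_k(x)-1/k$. The two cases together yield

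$$q\Phi(x,\phi_k(x))\le\Phi(x)-\frac1k\,1\{x\notin S\}. \tag{4.6}$$

Fix an initial state $x$, and write $\mathbb P$ and $\mathbb E$ for the law and expectation under $\phi_k$. By (4.6), $\mathbb E\Phi(x_n)\le\Phi(x)$, and the expected number of steps outside $S$ is at most $k\Phi(x)$. After the last such step, $\tau(x_n)$ is non-increasing and hence eventually constant. Therefore the events

$$E_n=\{x_j\in S\text{ and }\tau(x_j)=\tau(x_n)\text{ for all }j\ge n\}$$

satisfy $\mathbb P(E_n)\to1$.

Let $\pi_n$ be the policy that follows $\phi_k$ before time $n$ and follows $\varphi_{\tau(x_n)}$ from time $n$ on. The policies $\pi_n$ and $\phi_k$ choose the same actions along every trajectory in $E_n$. Thus

$$w^{\phi_k}(x)\le w^{\pi_n}(x)+C\,\mathbb P(E_n^c).$$

Since $H_{\tau(x_n)}(x_n)<\infty$ and the costs are bounded, (4.3) and Fatou's lemma give $w^{\pi_n}(x)\le\mathbb E\tau(x_n)$. Finally, $\tau=\Phi$ on $S$, so

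$$\mathbb E\tau(x_n)\le\Phi(x)+(C+1)\,\mathbb P(E_n^c).$$

Letting $n\to\infty$ gives $w^{\phi_k}(x)\le\Phi(x)\le V_k(x)+1/k$. ■

**Lemma 4.4** *If $R$ is a δ-simulation and $(z,x)\in R$, then*

$$H_{t+\delta}(x)\le H_t(z)\qquad\text{and}\qquad V_k(x)\le V_k(z)+\delta .$$

*Consequently, under (N) each $V_k$ is continuous and $V$ is upper semi-continuous.*

**Proof.** Suppose that $H_{t+\delta}^n(x')\le H_t^n(z')$ for all $(z',x')\in R$; this is true for $n=0$. Given $(z,x)\in R$ and $a\in A(z)$, take $b$ and the coupling from Definition 4.1. Since the coupling is concentrated on $R$,

$$c(x,b)+qH^n_{t+\delta}(x,b)-t-\delta\le c(z,a)+qH_t^n(z,a)-t .$$

This proves the inequality for $n+1$, and hence for the limit.

It follows that $g_k(x)\le g_k(z)+\delta$ on $R$. The same induction, applied to $V_k^n$, gives the second inequality. Under (N), this inequality makes $V_k$ upper semi-continuous, and $V_k$ is already lower semi-continuous. The function $V$ is a non-increasing limit of continuous functions. ■

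The lower bound follows the argument used for continuous functions in [17].

**Lemma 4.5** *Under (N), for every $x$,*

$$V(x)\le\liminf_{\alpha\to1}(1-\alpha)v_\alpha(x)\qquad\text{and}\qquad V(x)\le\liminf_{N\to\infty}v_N(x)/N .$$

**Proof.** For either lower limit, choose policies and measures $\mu_j$ as in Lemma 3.4(ii), with initial state $x$, such that $\mu_j(c)$ converges to that lower limit and $\mu_j\to\mu$ weakly. By (4.5), $V(x_n)$ is a submartingale under every policy, so $V(x)\le\mu_j(V)$. Lemmas 4.4 and 4.2 now give

$$V(x)\le\limsup_j\mu_j(V)\le\mu(V)\le\mu(T)\le\mu(c)\le\lim_j\mu_j(c).\qquad ■$$

We can now state the main result.

**Theorem 4.6** *Let Assumptions (C) and (N) hold.*

1. *For every $x\in\mathbb X$,*
$$\lim_{\alpha\to1}(1-\alpha)v_\alpha(x)=\lim_{N\to\infty}\frac{v_N(x)}N=w(x).$$
2. *The non-randomized stationary policies $\phi_k$ satisfy $w^{\phi_k}(x)\to w(x)$ for every $x\in\mathbb X$. The convergence is uniform on each compact set on which $w$ is continuous.*
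3. *If the relations $R_\delta$ can be chosen symmetric, then $w$ is continuous. In this case, for every $\varepsilon>0$ one non-randomized stationary policy is ε-optimal for all initial states.*

**Proof.** The upper limits of $v_N(x)/N$ and $(1-\alpha)v_\alpha(x)$ are at most $w(x)$. For the first this is immediate, and for the second it follows from the usual inequality between Abel and Cesàro means. Proposition 4.3 gives $w\le w^{\phi_k}\le V_k+1/k$, so $w\le V$. Together with Lemma 4.5, this proves Statement 1 and the equality $w=V$.

The functions $V_k$ are continuous and decrease to $w$, so Statement 2 follows from Dini's theorem.

If $R_\delta$ is symmetric, Lemma 4.4 gives $|w(x)-w(z)|\le\delta$ on $R_\delta$. Hence $w$ is continuous on the compact space $\mathbb X$, and Statement 3 follows from Statement 2. ■

For finite $\mathbb X$, Statement 3 is Theorem 3.2. The examples in [1] therefore show that one cannot take $\varepsilon=0$.

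## 5 Relevance of Assumption (N) to Inventory Control

Inventory models are given by equations

$$x_{n+1}=F(x_n,a_n,\xi_{n+1}), \tag{5.1}$$

where the $\xi_n$ are i.i.d. and $F$ is Borel. In the next two propositions their distribution is arbitrary.

**Proposition 5.1** *Let (C) and (5.1) hold with $A(x)\equiv\mathbb A$, and let $\rho$ be the metric on $\mathbb X$. Suppose that the functions $c(\cdot,a)$, $a\in\mathbb A$, are equicontinuous and that*

$$\rho(F(x,a,\xi),F(z,a,\xi))\le\rho(x,z)\qquad\text{for all }x,z,a,\xi .$$

*Then (N) holds with symmetric relations.*

**Proof.** Choose $r>0$ such that $\rho(x,z)\le r$ implies $|c(x,a)-c(z,a)|\le\delta$ for all $a$. Let $R_\delta=\{\rho\le r\}$, take $b=a$, and use the same $\xi$ for both transitions. ■

The next proposition allows the dynamics to expand distances and the action sets to depend on the state.

**Proposition 5.2** *Let (C) and (5.1) hold. Suppose that $\mathbb X\subset\mathbb R^d$ is a polytope, $Gr(\mathbb A)\subset\mathbb R^{d+m}$ is convex, and each $F(\cdot,\cdot,\xi):Gr(\mathbb A)\to\mathbb X$ is affine. Let*

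$$c(x,a)=c_1(x,a)+c_2(x,a)+s(a),$$

*where $c_1$ is continuous and $c_2$ is bounded and convex. Suppose also that for each $y\in\mathbb X$ there is $a_y\in A(y)$ with $s((1-\theta)a+\theta a_y)\le s(a)$ for all actions $a$ and all $\theta\in[0,1]$. Then (N) holds.*

The last condition holds if $s=0$. It also holds if $s$ is a sum of setup costs and it is always feasible not to order.

**Proof.** For $\theta\in(0,1)$ define the closed relation

$$R=\{(z,x):x\in(1-\theta)z+\theta\mathbb X\}.$$

Near $z$, a polytope coincides with its tangent cone at $z$. Hence $z+\theta(\mathbb X-z)$ is a neighborhood of $z$ in $\mathbb X$. This is the property of polytopes used in [12].

Let $x=(1-\theta)z+\theta y$ and $a\in A(z)$. The action $b=(1-\theta)a+\theta a_y$ belongs to $A(x)$, and

$$F(x,b,\xi)=(1-\theta)F(z,a,\xi)+\theta F(y,a_y,\xi).$$

Thus the pair of next states lies in $R$ for every $\xi$. If $\omega$ is a modulus of continuity of $c_1$, then

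$$c(x,b)-c(z,a)\le\omega\big(\theta\operatorname{diam}Gr(\mathbb A)\big)+2\theta\sup|c_2| .$$

This is at most δ when θ is small. ■

The coupling in Definition 4.1 succeeds with probability one. The next theorem shows that it is not enough for the expected distance to stay small. In particular, the policies in Theorem 3.3 cannot always be chosen stationary.

**Theorem 5.3** *There is an MDP with two actions that is nonexpansive in the mean and has a state $x^\circ$ such that $w(x^\circ)\le0.01$, while $w^\sigma(x^\circ)\ge0.47$ for every randomized stationary policy $\sigma$.*

**Proof.** See the Appendix.

## 6 Exact Optimality in Convex Models

Convexity has been used to study optimality equations when the relative values are assumed to be bounded [11]. Here we use it to prove that they are bounded. The costs may now be unbounded.

Suppose that $\mathbb X$ is a closed convex subset of $\mathbb R^d$, and that for some $K\ge0$

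$$v_\alpha(\theta x+(1-\theta)y)\le\theta v_\alpha(x)+(1-\theta)v_\alpha(y)+K \tag{6.1}$$

for all $x,y\in\mathbb X$, $\theta\in[0,1]$, and $\alpha\in[0,1)$. Value iteration shows that (6.1) holds with $K=0$ when $Gr(\mathbb A)$ and $c$ are convex and the dynamics (5.1) are affine. It also holds when the functions $v_\alpha$ are $K$-convex as in [9, Definition 6.4].

For $B\subseteq\mathbb X$ let $\tau_B=\inf\{n\ge0:x_n\in B\}$, and let

$$U_B(x)=\inf_\pi\mathbb E_x^\pi\sum_{n<\tau_B}c(x_n,a_n)$$

be the minimal expected cost of reaching $B$.

**Theorem 6.1** *Let (Wu) and (G) hold, and let the functions $v_\alpha$ be finite and satisfy (6.1). Suppose that $U_B$ is finite for some nonempty compact subset $B$ of the interior of $\mathbb X$. Then (B) holds, and so do the conclusions of Theorem 3.1. If $\mathbb X=\mathbb R^d$, the existence of such a set $B$ is also necessary for (B).*

**Proof.** Choose a polytope $Q\subseteq\mathbb X$ whose interior contains $B$, and let $y_1,\dots,y_p$ be its vertices. By Carathéodory's theorem and at most $d$ applications of (6.1),

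$$\sup_Qu_\alpha\le\max_iu_\alpha(y_i)+dK. \tag{6.2}$$

In particular, $M_\alpha=\sup_Bu_\alpha$ is finite. Moving to $B$ and then acting optimally gives $v_\alpha\le U_B+\sup_Bv_\alpha$, because the costs are non-negative. Equivalently,

$$u_\alpha\le U_B+M_\alpha. \tag{6.3}$$

Let $\alpha\ge\alpha_0$, and let $z\in\mathcal K$ minimize $v_\alpha$, where $\alpha_0$ and $\mathcal K$ are as in Section 3. Since $B$ and $\mathcal K$ are compact, there is $\theta>0$, independent of α, such that $y=x+\theta(x-z)\in Q$ for all $x\in B$. Then $x=(y+\theta z)/(1+\theta)$ and $u_\alpha(z)=0$.

Let $\bar U=\max_iU_B(y_i)$. By (6.1)–(6.3),

$$u_\alpha(x)\le\frac{u_\alpha(y)}{1+\theta}+K\le\frac{\bar U+M_\alpha+dK}{1+\theta}+K,\qquad x\in B .$$

Taking the supremum over $B$ and solving for $M_\alpha$ gives

$$M_\alpha\le\frac{\bar U+(d+1+\theta)K}{\theta}.$$

This bound and (6.3) control $u_\alpha$ for $\alpha\ge\alpha_0$. For $\alpha<\alpha_0$ we have $u_\alpha\le v_{\alpha_0}$. Thus (B) holds.

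Conversely, let (B) hold and $\mathbb X=\mathbb R^d$. The set $B=\{x:\min_ac(x,a)\le2w^*+1\}$ is nonempty and compact. Outside $B$, inequality (3.1) gives $c/2+qu\le u$ under $\phi$. Hence $U_B\le2u$. ■

The results of [8, 9, 20] use lower limits of the relative values. Convergence of the whole family is known for the classic setup cost model [10]. We prove it for convex models on polytopes. The argument is that of Davini, Fathi, Iturriaga, and Zavidovique [6] for Hamilton–Jacobi equations, with upper semi-continuity in place of equicontinuity.

**Theorem 6.2** *Let (C) and (B) hold, let $\mathbb X$ be a polytope, and let the functions $v_\alpha$ be convex. Then $v_\alpha(x)-w^*/(1-\alpha)$ has a finite limit as $\alpha\to1$, for every $x\in\mathbb X$.*

**Proof.** Any uniformly bounded sequence of convex functions on $\mathbb X$ has a pointwise convergent subsequence: apply [18, Theorem 10.9] on the relative interior of each face. The limit is convex, and hence upper semi-continuous [12].

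Let $Y_\alpha=v_\alpha-w^*/(1-\alpha)$. Call a bounded Borel function $g$ a *subsolution* if $w^*+g\le c+qg$ on $Gr(\mathbb A)$. Fix $x$, and let $\mu_\alpha$ be the normalized discounted occupation measure of an α-discount optimal policy started at $x$. Summing the subsolution inequality with weights $\alpha^n$ gives

$$Y_\alpha(x)\ge g(x)-\mu_\alpha(qg). \tag{6.4}$$

By Lemma 3.4(ii) and Theorem 3.1, each weak limit point $\mu$ of $\mu_\alpha$ as $\alpha\to1$ is invariant and satisfies $\mu(c)\le w^*$. Integrating $v_\beta\le c+\beta qv_\beta$ with respect to $\mu$ gives

$$\mu(Y_\beta)\le0,\qquad\beta\in[0,1). \tag{6.5}$$

The convex functions $u_\alpha$ are uniformly bounded, since (B) bounds them at the vertices. Any pointwise limit point of $u_\alpha$ as $\alpha\to1$ is a subsolution, by bounded convergence in $(1-\alpha)m_\alpha+u_\alpha\le c+\alpha qu_\alpha$. So (6.4) bounds $Y_\alpha$ uniformly from below. By (6.5), $\inf Y_\alpha\le0$, and hence $Y_\alpha\le u_\alpha$. The functions $Y_\alpha$ are therefore uniformly bounded.

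Let $g$ be a pointwise limit point of $Y_\alpha$ as $\alpha\to1$. It is upper semi-continuous, and so is $qg$. It is a subsolution because $w^*+Y_\alpha\le c+\alpha qY_\alpha$. By (6.5), $\mu(qg)=\mu(g)\le0$ for each limit point $\mu$. Hence $\limsup_\alpha\mu_\alpha(qg)\le0$, and (6.4) gives $\liminf_\alpha Y_\alpha(x)\ge g(x)$. This holds for every limit point $g$, so all limit points coincide. ■

## 7 Stationary Policies for Inventory Control Problems

Negative demand and pricing are two of the research directions named in [9]. Our first model includes both.

There are $d$ items, and the inventory vector lies in a box $\mathbb X=\prod_i[-\ell_i,M_i]$. Backlog beyond $\ell_i\ge0$ is lost, and stock beyond $M_i$ is discarded. An action $a$ belongs to an arbitrary compact set $\mathbb A$. It determines an order vector $o(a)$ and may also set prices. The net demand $D(a,\xi)$ may have either sign, and both $o(a)$ and $D(a,\xi)$ are continuous in $a$. The dynamics and costs are

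$$x_{n+1}=\Pi\big(x_n+o(a_n)-D(a_n,\xi_{n+1})\big),\qquad c(x,a)=s(a)+L(x,a). \tag{7.1}$$

Here Π is the coordinatewise projection onto $\mathbb X$, the ordering cost $s$ is bounded and lower semi-continuous, and $L$ is continuous. Adding a constant makes $c$ non-negative. Batch sizes, minimum order quantities, joint setup costs, and non-convex holding costs are all allowed.

**Theorem 7.1** *For model (7.1) with any distribution of ξ, the function $w$ is continuous and $(1-\alpha)v_\alpha\to w$. For each $\varepsilon>0$ there is a non-randomized stationary policy that is ε-optimal for all initial inventories. The same statements hold with a fixed lead time, when the state includes the outstanding orders.*

**Proof.** Assumptions (C) hold, with weak continuity following from bounded convergence. For fixed $a$ and ξ, the dynamics are nonexpansive in the $\ell^1$ norm. This remains true with a lead time, because the oldest outstanding order is added to the stock and the others are shifted. The functions $c(\cdot,a)$ are equicontinuous because $L$ is uniformly continuous. Apply Proposition 5.1 and Theorem 4.6. ■

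Assumptions (B) fail even in simple cases of (7.1). Take $\mathbb X=[0,1]$, orders of size 0 or 1, unit demand, and $c(x,a)=|x-1/2|$. Then $w(1/2)=0$, while $w(0)=1/2$.

Our second model has unlimited backlog and a shared production capacity.

**Theorem 7.2** *Let $\mathbb X=\mathbb R^d$ and $x_{n+1}=x_n+a_n-D_{n+1}$, where the demands are i.i.d. and the actions belong to a compact convex set $\mathbb A\subset\mathbb R^d$. Suppose that $\mathbb E|D|^2<\infty$ and that $\mathbb ED$ lies in the interior of $\mathbb A$. Let $c\ge0$ be convex, continuous, and inf-compact, with $c(x,a)\le\kappa(1+|x|)$. Then (B) holds, and a non-randomized stationary policy is optimal for all initial states.*

**Proof.** Assumptions (Wu) hold, and the functions $v_\alpha$ are finite and convex. Let $\mathbb A$ contain the closed ball of radius $r$ around $\mathbb ED$. Use the action $\mathbb ED-rx/|x|$ at $x\ne0$, and the action $\mathbb ED$ at $x=0$. For $f(x)=|x|^2$ this gives

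$$qf\le f-2r|x|+r^2+\mathbb E|D-\mathbb ED|^2 .$$

Hence $c+(\kappa/r)(qf-f)\le b-\kappa|x|$ for some constant $b>0$. This implies (G). It also implies $U_B\le(\kappa/r)f$ for the ball $B=\{|x|\le b/\kappa\}$. Apply Theorem 6.1. ■

## 8 Conclusions

For compact models with bounded costs, the ability of nearby processes to imitate each other with probability one is enough for stationary policies to approach the optimal average cost. Neither bounded relative values nor recurrence is needed. Imitation in the mean is not enough. For convex and $K$-convex models, Theorem 6.1 reduces Condition (B) to reaching a compact subset of the interior at finite expected cost.

These results have limits. Theorem 4.6 assumes bounded costs and says nothing about the threshold structure of the policies. In the setting of Proposition 5.2, we have not shown that one stationary policy is ε-optimal for all initial states when $w$ is discontinuous. The belief processes of partially observed models need not satisfy (N), so our results do not address the question about belief-stationary policies raised in [4].

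## A Appendix: Proof of Theorem 5.3

**The model.** Let $\mathbb X=\{0,1,2\}^{\mathbb N}\cup\{\Delta\}$, with the metric

$$\rho(z,z')=\sum_{n\ge1}2^{-n}1\{z_n\ne z_n'\},\qquad\rho(z,\Delta)=1 .$$

This space is compact. The state Δ is absorbing and costs 1 under both actions. At all other states, the *safe* action costs 1 and the *risky* action costs 0.

The coordinates evolve independently of each other and of the actions, with parameters $0<s_n\le\gamma_n\le1/2$.

- If $z_n=2$, it becomes 1 with probability $\gamma_n$ and otherwise stays at 2.
- If $z_n\in\{0,1\}$, it is *resampled* with probability $s_n$ and otherwise does not change. Resampling gives 1 with probability $2^{-n}/100$ and 0 otherwise.

In addition, the risky action sends the process to Δ with probability

$$r(z)=\sum_{n\ge1}2^{-n}s_n1\{z_n=1\}.$$

For the analysis we let the coordinates continue to evolve after absorption. Let $x^\circ=(2,2,\dots)$, and let $e_n=(0,\dots,0,1,2,2,\dots)$ have its 1 in position $n$.

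**Nonexpansiveness.** Given $z$ and $z'$, couple each pair of coordinates maximally, and couple the two absorptions maximally. Equal coordinates remain equal. Let $I$ be the set of $n$ for which exactly one of $z_n,z_n'$ equals 1. For $n\in I$, the two coordinates become equal with probability at least $s_n$. Since $|r(z)-r(z')|\le\sum_{n\in I}2^{-n}s_n$, the expected distance after one step is at most

$$|r(z)-r(z')|+\rho(z,z')-\sum_{n\in I}2^{-n}s_n\le\rho(z,z').$$

For a pair $(z,\Delta)$ the inequality holds because $\rho\le1$. Thus the model is nonexpansive in the mean.

**The parameters.** Start the coordinates at $x^\circ$ and put $L_0=1$. For $n=1,2,\dots$ make the following choices in order.

1. Let $\gamma_n=2^{-n}/(100L_{n-1})$.
2. Choose $N_n\ge n$ so that, with probability at least 0.99, by time $N_n/100$ coordinate $n$ has left 2 and all earlier coordinates have been resampled.
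3. Let $s_n=\min\{\gamma_n,\ 1/(100N_n)\}$.
4. Choose $M_n$ with $(1-2^{-n-1}s_n)^{M_n}\le0.01$. Then choose $L_n\ge\max\{N_n,L_{n-1}\}$ so that, with probability at least 0.99, the first $n$ coordinates visit $(0,\dots,0,1)$ at least $M_n$ times before time $L_n$.

The last choice is possible because the first $n$ coordinates eventually form an irreducible chain on $\{0,1\}^n$. By the first choice, the probability that any coordinate $j>n$ leaves 2 by time $L_n$ is at most 0.01.

**A policy with memory.** Fix $m$. Use the safe action exactly when some coordinate equals 1 and either has index at most $m$ or has already been resampled.

Coordinate $n$ spends an expected time $1/s_n$ at 1 before its first resampling. Hence the probability of absorption is at most $\sum_{n>m}2^{-n}=2^{-m}$. At any given time, the probability that some resampled coordinate equals 1 is at most 0.01. The first $m$ coordinates are all eventually resampled. Thus the average cost is at most $0.01+2^{-m}$, and $w(x^\circ)\le0.01$.

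**Stationary policies.** Let σ be a randomized stationary policy.

Suppose first that, for some $n$, σ uses the risky action at $e_n$ with probability at least 1/2. With probability at least 0.98, the coordinates visit $e_n$ at least $M_n$ times. Each visit causes absorption with probability at least $2^{-n-1}s_n$. Hence absorption has probability at least 0.97, and $w^\sigma(x^\circ)\ge0.97$.

Otherwise σ uses the safe action with probability greater than 1/2 at every $e_n$. Fix a time $j$ with $N_n/100\le j<N_n$. The coordinates equal $e_n$ at time $j$ unless one of the following occurs:

- the event in the second choice fails;
- coordinate $n$ has been resampled;
- an earlier resampled coordinate equals 1;
- a later coordinate has left 2.

Each of these has probability at most 0.01. When the coordinates equal $e_n$, the conditional expected cost is at least 1/2, whether or not absorption has occurred. Therefore

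$$v^\sigma_{N_n}(x^\circ)/N_n\ \ge\ (0.99-1/N_n)\cdot0.96\cdot\tfrac12 .$$

Letting $n\to\infty$ gives $w^\sigma(x^\circ)\ge0.47$. ■
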